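\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ent}{\operatorname{Ent}}
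\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Degenerate volatilities and drift uncertainty]{Degenerate Volatilities that Regularize \\ Every Bounded Drift Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study multidimensional nonlinear diffusions whose drift is uncertain and whose volatility $\sigma$ is certain, bounded and Lipschitz continuous, but possibly degenerate. The drift may be discontinuous and may point out of the range of $\sigma$. We prove that the sublinear semigroups of all bounded drift uncertainties satisfy a smoothing estimate $|T_t(\psi)(x)-T_t(\psi)(y)|\le C\|\psi\|_\infty(|x-y|/t)^\alpha$, $t\le1$, if and only if the control distance of $\sigma$ is at most a constant times $|x-y|^{1/2}$ for $|x-y|\le1$. For diffusion matrices of class $C_b^3$, an explicit expression in their first two derivatives decides a dichotomy: either all these semigroups are strongly Feller, or some H\"older continuous drift destroys even the $C_b$--Feller property. The main tool is a time-averaged entropy inequality that replaces Girsanov's theorem.
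\end{abstract}

\maketitle

\section{Introduction}

A \emph{nonlinear diffusion with uncertain drift and certain volatility} assigns to each $x\in\bR^d$ the sublinear expectation $\sup_{P\in\cR(x)}E^P$. Here $\cR(x)$ consists of the laws of all continuous semimartingales $X$ that start at $x$, have diffusion matrix $a(X)=\sigma\sigma^*(X)$, and have a drift in the set $\{b(f,X)\colon f\in F\}$. Dynamic programming \cite{ElKa,NVH} turns the operators
\begin{equation}\label{eq:T}
T_t(\psi)(x):=\sup_{P\in\cR(x)}E^P\big[\psi(X_t)\big]
\end{equation}
into a sublinear Markovian semigroup.

Criens and Niemann \cite{CN} showed that this semigroup smooths when $a$ is uniformly elliptic. For bounded continuous coefficients and convex drift sets, $T_t$ sends bounded upper semicontinuous functions to uniformly continuous ones. Their proof selects a strong Markov family and removes its drift by a change of measure. There are counterparts for elliptic uncertain volatility in dimension one \cite{CNb} and for drift uncertainty in infinite dimensions \cite{C22}. Criens \cite{C24} obtained H\"older smoothing for uniformly elliptic controlled diffusions with measurable coefficients and unbounded drift.

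In \cite{CN} the effect is attributed to the presence of enough randomness. This paper determines how much is enough. When $a$ degenerates, a drift outside the range of $\sigma$ cannot be removed by a change of measure, and the laws in $\cR(x)$ can be mutually singular on every time interval.

Our first result, Theorem~\ref{thm:main}, concerns an arbitrary bounded Lipschitz volatility. Let $\dd$ be its control distance. The estimate
\[
|T_t(\psi)(x)-T_t(\psi)(y)|\le C\|\psi\|_\infty\Big(\frac{|x-y|}{t\wedge1}\Big)^\alpha
\]
holds for every bounded drift uncertainty and all bounded Borel $\psi$ if and only if $\dd(x,y)\le K|x-y|^{1/2}$ for some $K$ and all $|x-y|\le1$. The drift enters $C$ and $\alpha$ only through its bound, which may be arbitrarily large. The theorem also shows that the estimate for zero drift implies the estimate for every bounded drift uncertainty.

Our second result, Theorem~\ref{thm:dich}, makes no reference to a rate. For $a\in C^3_b$, every bounded drift uncertainty gives a strong Feller semigroup if and only if
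\[
\tfrac12\sum_{i,j}a_{ij}\,\partial_{ij}\la a\xi,\xi\ra>\sum_{i,j}\partial_j(a\xi)_i\,\partial_i(a\xi)_j
\quad\text{at all $(x,\xi)$ with $a(x)\xi=0$, $\xi\neq0$.}
\]
Otherwise even the $C_b$--Feller property fails for some H\"older continuous drift. If $\sigma$ is smooth, the condition says that its columns and their \emph{first} Lie brackets span $\bR^d$. So ellipticity is not necessary, and H\"ormander's condition with longer brackets is not sufficient.

Both results rest on an entropy inequality, Theorem~\ref{thm:ent}. Under our condition on $\dd$, the noise may need a time of order $h$ to spread over a distance $h$, just as a bounded drift does. The drift is therefore not a small perturbation on any scale. We regularize the law on all dyadic scales at once. The conditional expectations of the drift then form a martingale in the scale parameter, so their increments are square summable. The entropy dissipated by the noise absorbs the contribution of these increments.

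Let us comment on related work. The condition on $\dd$ is the ball condition of Fefferman and Phong \cite{FP} with exponent $1/2$, which for smooth coefficients characterizes subellipticity of that order. Silvestre \cite{Sil} proved H\"older estimates for $\partial_t+b\cdot\nabla+(-\Delta)^{1/2}$ with bounded $b$, a nonlocal problem that is critical in the same sense. Singular drifts along the diffusion vector fields of Heisenberg and Carnot groups are treated in \cite{HW,Nam}. Krylov, Aleksandrov and Harnack estimates for kinetic equations with rough coefficients were recently obtained in \cite{HZ,LMM}. In these degenerate models the underlying vector fields are smooth, whereas in Theorem~\ref{thm:main} Lie brackets need not exist at any point where $a$ degenerates.

Several ingredients are borrowed. The projection property of scores goes back to Stam \cite{Stam}, and our commutator estimate is of the type used in \cite{LL}. The step from an occupation estimate to H\"older continuity follows Krylov and Safonov \cite{KS}, with stacked cylinders as in \cite{IS}. Our ellipsoids play the role of the boxes in \cite{NSW}; see also \cite{BCP}. The counterexample adapts the Peano-type constructions of \cite{TTW,CM}.

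\section{Main Results}

\subsection{The Setting}
Let $X$ be the canonical process on $C(\bR_+;\bR^d)$. We write $|\cdot|$ for Euclidean norms of vectors and matrices and for Lebesgue measure. Further, $B(x,r)$ is the open ball and $B_r:=B(0,r)$.

\begin{condition}[Lipschitz Volatility]\label{cond:lip}
We have $a=\sigma\sigma^*$, where $\sigma\colon\bR^d\to\bR^{d\times m}$ satisfies $|\sigma(x)|\le\Lambda$ and $|\sigma(x)-\sigma(y)|\le\Lambda|x-y|$ for some $\Lambda\ge1$ and all $x,y$.
\end{condition}

If $a$ is positive semidefinite and of class $C^2_b$, this holds with $\sigma=a^{1/2}$, see \cite[Theorem~5.2.3]{SV}.

\begin{definition}
A \emph{drift uncertainty bounded by $M$} consists of a nonempty compact metrizable space $F$ and a Borel map $b\colon F\times\bR^d\to\bR^d$ that is continuous in its first argument and satisfies $|b|\le M$.
\end{definition}

Given $(F,b)$, let $\cR(x)$ be the set of laws $P$ under which $X$ is a semimartingale with $X_0=x$ and with absolutely continuous characteristics, whose densities lie $(dt\otimes P)$-a.e.\ in
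\[
\Theta(X_t):=\{(b(f,X_t),a(X_t))\colon f\in F\}.
\]
We shall also consider It\^o processes
\begin{equation}\label{eq:ito}
Y_t=x+\int_0^t\beta_s\,ds+\int_0^t\sigma(Y_s)\,dW_s
\end{equation}
on arbitrary filtered spaces, where $W$ is a Brownian motion and $\beta$ is progressively measurable. We call $Y$ \emph{$M$-admissible} if $|\beta|\le M$. Under each $P\in\cR(x)$, the process $X$ is $M$-admissible on an extension of the space.

\subsection{The Sublinear Semigroup}
Define $T_t$ by \eqref{eq:T}. Since $\Theta$ has a Borel graph, so has $\cR$, by \cite{NN}, and $\cR$ is stable under conditioning and pasting. This gives the following standard form of dynamic programming, which needs neither ellipticity nor convexity; see \cite{CNa,ElKa,NVH}.

\begin{proposition}[Dynamic Programming]\label{prop:dpp}
Suppose that $\cR(x)\neq\varnothing$ for all $x$, and let $\psi$ be bounded and Borel. Then $(t,x)\mapsto T_t(\psi)(x)$ is upper semianalytic, hence universally measurable, and
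\[
E^P[\psi(X_t)]\le E^P[T_{t-s}(\psi)(X_s)]\le T_t(\psi)(x),\qquad 0\le s\le t,\ P\in\cR(x).
\]
\end{proposition}

\subsection{The Smoothing Estimate}
A \emph{control} is a bounded measurable map $c\colon[0,1]\to\bR^m$. It \emph{steers} $x$ to $y$ if the solution of $\dot\gamma=\sigma(\gamma)c$, $\gamma(0)=x$, satisfies $\gamma(1)=y$. The \emph{control distance} is
\[
\dd(x,y):=\inf\{\|c\|_\infty\colon c\text{ steers $x$ to $y$}\}\in[0,\infty].
\]
It is symmetric and satisfies the triangle inequality. A finite infimum is attained, by weak$^*$ compactness.

\begin{condition}[Ball Condition]\label{cond:ball}
There is $K\ge1$ such that $\dd(x,y)\le K|x-y|^{1/2}$ whenever $|x-y|\le1$.
\end{condition}

By the triangle inequality, the threshold $1$ may be replaced by any positive number if $K$ is changed. Let $\Pi_t(x,\cdot)$ be the law of $Y_t$ in \eqref{eq:ito} for $\beta=0$, and put $\|\mu-\nu\|_{\rm TV}:=\sup_A|\mu(A)-\nu(A)|$.

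\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{cond:lip} holds. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition~\ref{cond:ball} holds.
\item[(ii)] There is $c\in(0,1)$ such that $\|\Pi_t(x,\cdot)-\Pi_t(y,\cdot)\|_{\rm TV}\le1-c$ for $t\in(0,1]$ and $|x-y|\le ct$.
\item[(iii)] For every $M$ there are $C,\alpha>0$ such that, for every drift uncertainty bounded by $M$, all sets $\cR(x)$ are nonempty and
\begin{equation}\label{eq:main}
|T_t(\psi)(x)-T_t(\psi)(y)|\le C\|\psi\|_\infty\Big(\frac{|x-y|}{t\wedge1}\Big)^\alpha
\end{equation}
for all bounded Borel $\psi$, all $t>0$ and all $x,y\in\bR^d$.
\end{enumerate}
In this case $C$ and $\alpha$ can be chosen to depend only on $d,m,\Lambda,K$ and $M$.
\end{theorem}

\begin{example}
Let $E\subset\bR$ be closed and $\sigma(x)=\diag(1,\,1\wedge\operatorname{dist}(x_1,E))$ on $\bR^2$. Then Condition~\ref{cond:ball} holds exactly when $E$ is porous, i.e., when for some $c>0$ every interval of length $r\le1$ contains a point at distance at least $cr$ from $E$. Indeed, to move vertically by $r^2$ at cost $O(r)$, it is necessary and sufficient to find, within distance $O(r)$, a point whose distance from $E$ is at least of order $r$. In particular, \eqref{eq:main} holds for the middle-third Cantor set, although $\sigma$ is then differentiable at no point where $a$ degenerates.
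\end{example}

For a square integrable random vector $Z$, put $\Ent(Z):=\int\rho\log\rho$ if $Z$ has a density $\rho$, and $\Ent(Z):=\infty$ otherwise. The next theorem is our substitute for a change of measure.

\begin{theorem}[Entropy Inequality]\label{thm:ent}
Suppose that the Conditions~\ref{cond:lip} and \ref{cond:ball} hold. There is $C=C(d,m,\Lambda,K)$ such that every process \eqref{eq:ito} with $E\int_0^1|\beta_t|^2dt<\infty$ satisfies
\begin{equation}\label{eq:ent}
\int_0^1\Ent(Y_t)\,dt\le C\Big(1+E\int_0^1|\beta_t|^2dt\Big).
\end{equation}
If $Y$ is $M$-admissible and $N\subset[0,1]\times\bR^d$ is Borel with $|N|\le\delta<1$, where $\delta>0$, then
\begin{equation}\label{eq:kry}
E\int_0^1\1_N(t,Y_t)\,dt\le\frac{C(1+M^2)}{\log(1/\delta)}.
\end{equation}
\end{theorem}

\subsection{The Feller Property}
For $a\in C^2$ and $\xi\in\ker a(x)$, define
\[
\kappa(x,\xi):=\tfrac12\sum_{i,j}a_{ij}(x)\,\partial_{ij}\la a\xi,\xi\ra(x)-\sum_{i,j}\partial_j(a\xi)_i(x)\,\partial_i(a\xi)_j(x).
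\]
This number is nonnegative by Lemma~\ref{lem:kappa} below.

\begin{theorem}\label{thm:dich}
Let $a$ be positive semidefinite and of class $C^3_b$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(x,\xi)>0$ for all $x\in\bR^d$ and $\xi\in\ker a(x)\setminus\{0\}$.
\item[(ii)] For every bounded drift uncertainty, all sets $\cR(x)$ are nonempty, and $T_t(\psi)$ is locally H\"older continuous for all $t>0$ and all bounded Borel $\psi$.
\item[(iii)] Whenever $F$ is a singleton and $b$ is bounded and H\"older continuous, each $T_t$ maps $C_b(\bR^d;\bR)$ into itself.
\end{enumerate}
\end{theorem}

In (ii) the H\"older exponent may depend on the compact set.

\begin{example}
(a) If $\sigma$ has smooth columns $\sigma_1,\dots,\sigma_m$, differentiating $a\xi=\sum_k\la\sigma_k,\xi\ra\sigma_k$ gives
$\kappa(x,\xi)=\frac12\sum_{k,l}\la[\sigma_k,\sigma_l](x),\xi\ra^2$.
So (i) is H\"ormander's condition of step two. For instance, $\sigma=\diag(1,\sin^kx_1)$ satisfies (i) for $k=1$ and violates it for all $k\ge2$.

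(b) For $p,\zeta\in\bR^3$ let
\[
\la Q(p)\zeta,\zeta\ra=\sum_ip_i^2\zeta_i^2-2\sum_{i<j}p_ip_j\zeta_i\zeta_j+2(p_1^2\zeta_2^2+p_2^2\zeta_3^2+p_3^2\zeta_1^2).
\]
This form is nonnegative but not a sum of squares of bilinear forms \cite{Choi}. Hence the smooth matrix $a(p,z)=\diag(\Id_3,Q(p)/(1+|p|^2))$ on $\bR^6$ has no factor $\sigma$ that is differentiable at $0$. It satisfies (i), since $\kappa=3|\xi|^2/(1+|p|^2)$.
\end{example}

\subsection{An Application to Semilinear PDEs}
The proof of \eqref{eq:main} does not use the convexity of the Hamiltonian. It gives the following a priori estimate.

\begin{corollary}\label{cor:pde}
Suppose that the Conditions~\ref{cond:lip} and \ref{cond:ball} hold. Let $u\in C^{1,2}((0,\tau]\times\bR^d)$ be bounded and satisfy
$|\partial_tu-\frac12\tr[a\nabla^2u]|\le M|\nabla u|$. Then
\[
|u(t,x)-u(t,y)|\le C\|u\|_\infty\big(|x-y|/(t\wedge1)\big)^\alpha,\qquad t\in(0,\tau],\ x,y\in\bR^d,
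\]
where $C,\alpha>0$ depend only on $d,m,\Lambda,K$ and $M$.
\end{corollary}

\section{Proof of Theorem \ref{thm:ent}}

In this section the Conditions~\ref{cond:lip} and \ref{cond:ball} are in force, and $C,c>0$ denote constants that depend only on $d,m,\Lambda,K$. We begin with a subelliptic estimate for Lipschitz coefficients. The use of flows for inequalities of this kind is classical, see \cite{LM}.

\begin{lemma}\label{lem:sub}
For all $f\in H^1(\bR^d)$ and $u\in\bR^d$,
\[
\|f(\cdot+u)-f\|_2^2\le C|u|\big(\|\sigma^*\nabla f\|_2^2+\|f\|_2^2\big).
\]
\end{lemma}

\begin{proof}
We may assume $f\in C_c^\infty$. Put $\omega(h):=\sup_{|u|\le h}\|f(\cdot+u)-f\|_2$ and $h_0:=(4\Lambda K)^{-2}$. Let $|u|\le h=r^2\le h_0$ and $\delta\in(0,1)$. Partition $\bR^d$ into cubes $Q$ of diameter $\delta r$ with centres $x_Q$. For each $Q$, take a control bounded by $Kr$ that steers $x_Q$ to $x_Q+u$, and let $\Phi^Q_t$ be its flow. We have $|\Phi^Q_t(x)-x|\le\Lambda Kr$. By Gronwall's lemma, $\Phi_t^Q-\mathrm{id}$ has Lipschitz constant at most $2\Lambda Kr\le1/2$. So $\Phi^Q_t$ is injective with Jacobian at least $2^{-d}$, and
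\begin{equation}\label{eq:flow}
|\Phi_1^Q(x)-x-u|\le\eta:=2\Lambda K\delta h\le\delta r/2,\qquad x\in Q.
\end{equation}
Differentiating $f$ along the flow gives
\[
\sum_Q\int_Q|f\circ\Phi^Q_1-f|^2\le2^dK^2h\sum_Q\int_{B(x_Q,(1+\Lambda K)r)}|\sigma^*\nabla f|^2\le C\delta^{-d}h\|\sigma^*\nabla f\|_2^2.
\]
Let $G(y)^2$ be the average of $|f-f(y)|^2$ over $B(y,2\eta)$, so that $\|G\|_2\le\omega(2\eta)$. If $|y-y'|\le\eta$, averaging over $B(y,\eta)$ shows $|f(y)-f(y')|\le2^{d/2}(G(y)+G(y'))$. We apply this to $y=\Phi_1^Q(x)$ and $y'=x+u$. By \eqref{eq:flow}, the overlap of the sets $\Phi^Q_1(Q)$ is bounded in terms of $d$ alone. Hence
\[
\omega(h)\le C\delta^{-d/2}h^{1/2}\|\sigma^*\nabla f\|_2+C_d\,\omega(4\Lambda K\delta h),
\]
where $C_d\ge1$ depends only on $d$. Choose $\delta$ with $C_d(4\Lambda K\delta)^{1/2}=1/2$. Since $\sup_{h\le h_0}h^{-1/2}\omega(h)$ is finite, it is at most $C\|\sigma^*\nabla f\|_2$. For $|u|>h_0$ use $\omega\le2\|f\|_2$.
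\end{proof}

For a positive density $\rho$, set $I(\rho):=\int|\sigma^*\nabla\rho|^2/\rho$.

\begin{lemma}\label{lem:ibp}
If $\rho$ is a smooth positive density for which $\nabla\rho/\rho$ and $\nabla^2\rho/\rho$ are bounded, then $|\int\tr[a\nabla^2\rho]|\le C(1+I(\rho)^{1/2})$.
\end{lemma}

\begin{proof}
For a vector field $V\in C_b^\infty$ we have
$\sum_{i,j}\partial_{ij}(V_iV_j)=2\la V,\nabla\dv V\ra+(\dv V)^2+\tr[(DV)^2]$.
Therefore
\[
\int\la V,\nabla^2\rho\,V\ra=-2\int\dv V\,\la V,\nabla\rho\ra+\int\rho\,\big(\tr[(DV)^2]-(\dv V)^2\big).
\]
If $V$ is a mollified column of $\sigma$, the right side is at most $C\int(|\la V,\nabla\rho\ra|+\rho)$ in absolute value. This inequality persists when the mollification is removed. Sum over the columns and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
Put $\mathsf B:=E\int_0^1|\beta_t|^2dt$. Let $k$ be the probability density proportional to $\exp(-(1+|u|^2)^{1/2})$, and $k_n:=2^{nd}k(2^n\cdot)$. Let $U^0,U^1,\dots$ be independent with density $k$ and independent of $(Y,\beta)$. For $n\ge0$ define
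\[
U_n:=\sum_{i\ge n}2^{-i}U^i,\qquad Z_n:=Y_t+U_n.
\]
We suppress $t$ in the notation. Let $g_n$ and $\rho_n$ be the densities of $U_n$ and $Z_n$, and $\ell_n:=\log\rho_n$. Both densities are convolutions of $k_n$ with a probability measure, and $\rho_n=k_n*\rho_{n+1}$. As $|\nabla k|+|\nabla^2k|\le Ck$, we have for $j=1,2$
\begin{equation}\label{eq:loglip}
\rho_n\le C2^{nd},\qquad|\nabla^jg_n|\le C2^{nj}g_n,\qquad|\nabla^j\rho_n|\le C2^{nj}\rho_n,\qquad|\nabla^j\ell_n|\le C2^{nj}.
\end{equation}
Set
\[
H_n:=\Ent(Z_n),\qquad I_n:=I(\rho_n),\qquad S_n:=\nabla\ell_n(Z_n),\qquad J_n:=4^{-n}E|S_n|^2.
\]
Then $J_n\le C$. Moreover, $-C(1+\mathsf B)\le H_n\le C(n+1)$ for $t\le1$, where the lower bound follows by comparison with a Gaussian density.

\emph{Step 1: Dissipation on one scale.}
Apply It\^o's formula to $\rho_n(t,z)=E[g_n(z-Y_t)]$. The function $\ell_n$ grows at most linearly in $z$, uniformly in $t\le1$, so Fubini's theorem applies. It shows that $H_n$ is absolutely continuous and, for a.e.\ $t$,
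\[
H_n'=E\la\beta_t,S_n\ra+\tfrac12E\tr[a(Y_t)\nabla^2\ell_n(Z_n)].
\]
For a column $V$ of $\sigma$, write $V(Y_t)=V(Z_n)+\Delta$, where $|\Delta|\le\Lambda|U_n|$, and expand the quadratic form $\la V(Y_t),\nabla^2\ell_n(Z_n)V(Y_t)\ra$.

The term quadratic in $\Delta$ has expectation at most $C$, by \eqref{eq:loglip}. By Lemma~\ref{lem:ibp}, the terms without $\Delta$, summed over the columns, contribute
\[
\int\rho_n\tr[a\nabla^2\ell_n]=\int\tr[a\nabla^2\rho_n]-I_n\le-I_n+C(1+I_n^{1/2}).
\]
For the mixed term put $\phi:=\la V,\nabla\ell_n\ra$. This function is bounded and Lipschitz, and $\nabla^2\ell_nV=\nabla\phi-(DV)^*\nabla\ell_n$ a.e. The last summand contributes at most $C2^nE|U_n|\le C$. Integration by parts gives
\begin{align*}
\big|E\la\Delta,\nabla\phi(Z_n)\ra\big|
&=\Big|E\int\phi(z)\dv_z\big((V(Y_t)-V(z))\,g_n(z-Y_t)\big)\,dz\Big|\\
&\le CE\big[|\phi(Z_n)|(1+2^n|U_n|)\big]\le CI_n^{1/2}.
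\end{align*}
Altogether,
\begin{equation}\label{eq:onescale}
H_n'\le-\tfrac14I_n+C+E\la\beta_t,S_n\ra.
\end{equation}

\emph{Step 2: The drift.}
Fix $t$ with $E|\beta_t|^2<\infty$. The $\sigma$-fields $\cG_n$ generated by $Z_n,U^0,\dots,U^{n-1}$ increase with $n$. The sequence $(S_n)$ is a martingale for them, because by independence
\[
E[S_{n+1}\mid\cG_n]=E[S_{n+1}\mid Z_n]=\frac{k_n*\nabla\rho_{n+1}}{\rho_n}(Z_n)=S_n.
\]
Let $w_n:=E[\beta_t\mid\cG_n]$, $w_{-1}:=0$ and $e_j^2:=E|w_j-w_{j-1}|^2$. Then $\sum_je_j^2\le E|\beta_t|^2$ and
\[
E\la\beta_t,S_n\ra=\sum_{j\le n}E\la w_j-w_{j-1},S_j\ra\le\sum_{j\le n}2^je_jJ_j^{1/2}.
\]
With $\mathcal J_N:=\sum_{j\le N}J_j$, we obtain
\begin{equation}\label{eq:drift}
\sum_{n\le N}2^{-n}E\la\beta_t,S_n\ra\le2\sum_{j\le N}e_jJ_j^{1/2}\le2\big(E|\beta_t|^2\big)^{1/2}\mathcal J_N^{1/2}.
\end{equation}

\emph{Step 3: Neighbouring scales.}
We claim that
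\begin{equation}\label{eq:neigh}
J_n\le C2^{-n}(I_{n+1}+1),\qquad H_{n+1}-H_n\le CJ_{n+1}.
\end{equation}
Let $f:=\rho_{n+1}^{1/2}\in H^1$. Since $\int\nabla k_n=0$,
\[
\nabla\rho_n(z)=\iint\nabla k_n(u)\,k_n(v)\big(f(z-u)^2-f(z-v)^2\big)\,du\,dv.
\]
Factor the difference of squares and use $|\nabla k_n|\le C2^nk_n$ and the Cauchy--Schwarz inequality. This gives
\[
\frac{|\nabla\rho_n(z)|^2}{\rho_n(z)}\le C4^n\iint k_n(u)k_n(v)|f(z-u)-f(z-v)|^2\,du\,dv.
\]
Integrating in $z$ and applying Lemma~\ref{lem:sub} proves the first claim.

For the second, we use $H_n\ge\int\rho_n\ell_{n+1}$ and the elementary inequality
\[
p\log(p/q)-p+q\le C\big(1+|\log(p/q)|\big)(\sqrt p-\sqrt q)^2,\qquad p,q>0.
\]
Together with \eqref{eq:loglip} they yield
\begin{align*}
H_{n+1}-H_n&\le\int k_n(u)\int\rho_{n+1}(z)\big(\ell_{n+1}(z)-\ell_{n+1}(z+u)\big)\,dz\,du\\
&\le C\int k_n(u)(1+2^n|u|)\,|u|^2\,du\;\|\nabla f\|_2^2\le CJ_{n+1}.
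\end{align*}

\emph{Step 4: Summation.}
By \eqref{eq:neigh} and $J_N\le C$, we have $\mathcal J_N\le C+C\sum_{n\le N}2^{-n}I_n$. Multiply \eqref{eq:onescale} by $2^{-n}$, sum over $n\le N$, and use \eqref{eq:drift} and Young's inequality. We get
\[
\frac d{dt}\sum_{n\le N}2^{-n}H_n\le-c\,\mathcal J_N+C\big(1+E|\beta_t|^2\big).
\]
The sum on the left lies between $-C(1+\mathsf B)$ and $C$. Hence $\int_0^1\mathcal J_N\,dt\le C(1+\mathsf B)$ for every $N$. By \eqref{eq:neigh}, $H_N\le C+C\mathcal J_N$. Since $Z_N\to Y_t$ in $L^2$, the lower semicontinuity of relative entropy with respect to a Gaussian law gives $\Ent(Y_t)\le C+C\sup_N\mathcal J_N$. Monotone convergence proves \eqref{eq:ent}.

Finally, let $Y$ be $M$-admissible. On $[0,1]\times\bR^d$ consider $\mu:=dt\,P(Y_t\in dz)$ and $\nu:=dt\otimes\mathcal N(x,\Id)$. By \eqref{eq:ent}, the relative entropy $H(\mu|\nu)$ is at most $C(1+M^2)$. As $\nu(N)\le\delta$, the standard bound $\mu(N)\log(1/\delta)\le\log2+H(\mu|\nu)$ gives \eqref{eq:kry}.
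\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Condition~\ref{cond:lip} is in force throughout. Constants may now also depend on $M$. We shall use the following device several times.

\begin{remark}[Localization]\label{rem:loc}
Let $\hat\sigma=(\sigma',\chi\Id)$ be Lipschitz, with $\sigma'=\sigma$ and $\chi=0$ on a ball. Given an $M$-admissible $Y$, solve \eqref{eq:ito} for $\hat\sigma$ with the same $x$, $\beta$ and $W$ and an additional independent Brownian motion. The solution $\hat Y$ is $M$-admissible for $\hat\sigma$ and agrees with $Y$ until $Y$ leaves the ball.
\end{remark}

\subsection{Rescaling}
For $r>0$ define
\[
A_r(x):=(r^2a(x)+r^4\Id)^{1/2},\qquad D_r(x):=x+A_r(x)B_1.
\]
The ellipsoid $A_r(x)B_1$ has support function $|A_r(x)\xi|=(r^2|\sigma(x)^*\xi|^2+r^4|\xi|^2)^{1/2}$. Comparing support functions gives
\begin{gather}
\lambda A_r(x)B_1\subset A_{\lambda r}(x)B_1\subset\lambda^2A_r(x)B_1,\qquad\lambda\ge1,\label{eq:G1}\\
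A_r(y)B_1\subset(1+\Lambda|x-y|/r)\,A_r(x)B_1,\label{eq:G2}\\
B(x,r^2)\subset D_r(x)\subset B(x,2\Lambda r),\qquad r\le1.\label{eq:G3}
\end{gather}
For $r\le1$ and $A=A_r(x)$, put
\[
\sigma^{x,r}(y):=rA^{-1}\sigma(x+Ay).
\]
The operator norm of $\sigma^{x,r}(0)$ is at most $1$, and $\sigma^{x,r}$ has Lipschitz constant at most $2\Lambda^2$. Since $A\ge r^2\Id$, the process $\tilde Y_t:=A^{-1}(Y_{r^2t}-x)$ is $M$-admissible for $\sigma^{x,r}$ whenever $Y$ is $M$-admissible for $\sigma$. In particular,
\begin{equation}\label{eq:mom}
E\sup_{t\le L}|\tilde Y_t|^2\le C_L(1+|\tilde Y_0|^2).
\end{equation}
The control distance of $\sigma^{x,r}$ is $\dd^{x,r}(y,y')=r^{-1}\dd(x+Ay,x+Ay')$.

\begin{lemma}\label{lem:resc}
Under Condition~\ref{cond:ball}, for every $R$ there is $C_R$ such that $\dd^{x,r}(y,y')\le C_R|y-y'|^{1/2}$ for all $x$, all $r\le1$ and all $y,y'\in B_R$.
\end{lemma}

\begin{proof}
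Let $s\le1$. Each $z'\in D_s(z)$ has the form $z+s\sigma(z)v+s^2w$ with $|v|,|w|\le1$. The constant control $sv$ steers $z$ to within $Cs^2$ of $z'$. So $\dd(z,z')\le Cs$ by Condition~\ref{cond:ball}. Now take $z=x+Ay$ and $z'=x+Ay'$. By \eqref{eq:G2}, $z'-z\in hA_r(z)B_1$ with $h=C_R|y-y'|$. If $0<h\le1$, then \eqref{eq:G1} gives $z'\in D_{r\sqrt h}(z)$, and the claim follows. For larger $h$, subdivide the segment from $y$ to $y'$.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose that Condition~\ref{cond:ball} holds. The following statements hold uniformly in $x\in\bR^d$, $r\le1$ and all $M$-admissible $Y$ that start in $D_r(x)$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $\delta>0$ such that $E\int\1_N(t,Y_t)\,dt\le\eps r^2$ for all universally measurable $N\subset[0,r^2]\times\bR^d$ with $|N|\le\delta r^2|D_r(x)|$.
\item[(b)] For every $L\ge1$ there is $p_L\in(0,1)$ such that $P(Y_t\in D_{r/L}(y))\ge p_L$ for all $y\in D_r(x)$ and $t\in[r^2/L,Lr^2]$.
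\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:mom}, there is $R\ge1$ such that $\tilde Y$ leaves $B_R$ before time $1$ with probability at most $\eps/2$. Take cut-off functions with $\chi_1=1$ on $B_{R+3}$, $\chi_1=0$ off $B_{R+4}$, $\chi_2=0$ on $B_R$ and $\chi_2=1$ off $B_{R+1}$. Then $\hat\sigma:=(\chi_1\sigma^{x,r},\chi_2\Id)$ satisfies the Conditions~\ref{cond:lip} and \ref{cond:ball} with constants independent of $x$ and $r$. Indeed, sufficiently close points of $B_{R+2}$ are joined within $B_{R+3}$ by the curves of Lemma~\ref{lem:resc}, and other close points are joined by segments. Apply \eqref{eq:kry} to the process from Remark~\ref{rem:loc} and to a Borel hull of the rescaled set $N$, which has measure at most $\delta|B_1|$.

(b) After rescaling, $t\in[1/L,L]$. By \eqref{eq:G1}--\eqref{eq:G3}, the target contains a ball $B(\tilde y,2\varrho)$ with $\tilde y\in B_1$ and $\varrho=\varrho(L)>0$. Choose $R\ge1$ with $P(\sup_{s\le L}|\tilde Y_s|<R)\ge1/2$. By Lemma~\ref{lem:resc} and Gronwall's lemma, there is a Borel map $z\mapsto c^z$ with finitely many values such that $|c^z|\le C_L$ and $c^z$ steers $z\in B_R$ into $B(\tilde y,\varrho)$. Put $c^z:=0$ for $z\notin B_R$.

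Let $\eta\le1/L$ and $z:=\tilde Y_{t-\eta}$. Let $Q$ be the Girsanov transform of $P$ that gives the driving Brownian motion the drift $\eta^{-1}c^z((s-t+\eta)/\eta)$ for $s\in[t-\eta,t]$. Under $Q$, the process $Y'_s:=\tilde Y_{t-\eta+\eta s}$, $s\le1$, solves
\[
dY'_s=\sigma^{x,r}(Y'_s)c^z(s)\,ds+\eta\beta'_s\,ds+\sqrt\eta\,\sigma^{x,r}(Y'_s)\,dW'_s,\qquad|\beta'|\le M.
\]
On $\{z\in B_R\}$, which has $Q$-probability at least $1/2$, the point $Y'_1$ is therefore within $C_L\sqrt\eta$ in $L^2(Q)$ of the endpoint of the controlled curve. For a small $\eta=\eta(L)$ we get $Q(\tilde Y_t\in B(\tilde y,2\varrho))\ge1/4$. Since $E^P[(dQ/dP)^2]\le\exp(C_L^2/\eta)$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{H\"older Continuity}

\begin{lemma}[Growth Lemma]\label{lem:growth}
Under Condition~\ref{cond:ball}, there is $\eta\in(0,1)$ with the following property. Let $x_0\in\bR^d$, $R\le1$, and let $v\ge0$ be universally measurable on $[0,4R^2]\times\bR^d$. Assume that for all $t\in[0,4R^2]$ and $x\in x_0+A_R(x_0)B_2$ there is an $M$-admissible $Y$ with $Y_0=x$ and
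\begin{equation}\label{eq:super}
E[v(t+s,Y_s)]\le v(t,x)+\eta,\qquad0\le s\le4R^2-t.
\end{equation}
If $v\ge1$ on at least half of $Q:=(2R^2,3R^2)\times D_R(x_0)$, then $v\ge\eta$ on $Q^-:=[0,R^2]\times D_R(x_0)$.
\end{lemma}

\begin{proof}
We choose $N\in\mathbb N$, $\theta\in(0,1)$ and $\eta$ below, in this order. For $z=(t,x)\in Q$ and $r\le\theta R$, define a cylinder and its stack by
\[
q_r(z):=(t-r^2,t+r^2)\times D_r(x),\qquad q'_r(z):=(t-(2N+1)r^2,t-r^2)\times D_r(x).
\]
By \eqref{eq:G1}--\eqref{eq:G3}, both lie in
\begin{equation}\label{eq:leak}
\big((2-(2N+1)\theta^2)R^2,(3+\theta^2)R^2\big)\times\big(x_0+(1+C\theta)A_R(x_0)B_1\big).
\end{equation}
For small $\theta$, the hypothesis \eqref{eq:super} is available on this set. The same inclusions show that $q_{r'}(z')\subset q_{Cr}(z)$ if $q_{r'}(z')$ meets $q_r(z)$ and $r'\le2r$, and that $|q_{Cr}(z)|\le C'|q_r(z)|$. Hence Vitali's covering lemma and Lebesgue's density theorem hold for these cylinders.

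\emph{Step 1: Almost full cylinders.}
Suppose that $v\ge\lambda$ on a subset of $q_r(z)$ of relative measure at least $1-\delta$. By Lemma~\ref{lem:two}(b), an admissible process started on $\{t\}\times D_r(x)$ spends an expected time of at least $p_2r^2/2$ in $q_r(z)$. By Lemma~\ref{lem:two}(a), we can fix $\delta\in(0,1)$, independently of $N$ and $\theta$, so that at most $p_2r^2/4$ of it is spent in $\{v<\lambda\}$. Averaging \eqref{eq:super} over $s\in[0,r^2]$ gives $v\ge p_2\lambda/4-\eta$ on $\{t\}\times D_r(x)$.

Let $L:=\max(2N+1,1/\theta)$ and $c_0:=p_Lp_2/8$, and assume $\eta\le c_0\lambda$. By \eqref{eq:super} and Lemma~\ref{lem:two}(b), used on the scales $r$ and $R$ respectively,
\begin{equation}\label{eq:spread}
v\ge c_0\lambda\ \text{ on }q'_r(z),\qquad\text{and}\qquad v\ge c_0\lambda\ \text{ on }Q^-\text{ if }r=\theta R.
\end{equation}

\emph{Step 2: Covering.}
Let $\Gamma_j:=Q\cap\{v\ge c_0^j\}$, and assume $\eta\le c_0^{j+1}$. If $\Gamma_j$ has relative measure at least $1-\delta$ in $q_{\theta R}(z)$ for some $z\in Q$, then \eqref{eq:spread} proves the lemma. Otherwise, by continuity in $r$, each density point $z\in\Gamma_j$ has a radius $r(z)<\theta R$ for which this relative measure equals $1-\delta$.

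Let $O$ be the union of the cylinders $q_{r(z)}(z)$, and $O'$ the union of their stacks. Vitali's lemma provides disjoint cylinders $q_i$ among them with $|O|\le C\sum_i|q_i|$. Thus
\[
|O|-|\Gamma_j|=|O\setminus\Gamma_j|\ge\delta\sum_i|q_i|\ge\gamma|\Gamma_j|,\qquad\gamma:=\delta/C.
\]
Next, $|O|\le(1+1/N)|O'|$. To see this, fix a spatial point and let $(s,s')$ be a component of the corresponding time section of $O'$. Every cylinder whose stack contributes to this component has its time interval inside $(s,s'+(s'-s)/N)$. Now use Fubini's theorem.

Choose $N$ with $(1+\gamma)/(1+1/N)\ge1+\gamma/2$. Then choose $\theta$ so small that, in addition, the set \eqref{eq:leak} exceeds $Q$ in measure by at most $\gamma|Q|/8$. By \eqref{eq:spread}, $O'\cap Q\subset\Gamma_{j+1}$. Since $|\Gamma_j|\ge|Q|/2$, we conclude that
\[
|\Gamma_{j+1}|\ge(1+\gamma/2)|\Gamma_j|-\gamma|Q|/8\ge|\Gamma_j|+\gamma|Q|/8.
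\]
This cannot hold for all $j\le j_0:=\lceil8/\gamma\rceil$. So $\eta:=c_0^{j_0+1}$ has the required property.
\end{proof}

\begin{proposition}\label{prop:holder}
Under Condition~\ref{cond:ball}, there are $C,\alpha>0$ with the following property. Let $\tau\in(0,1]$, $x_0\in\bR^d$, and let $u\colon[0,\tau]\times\bR^d\to[-1,1]$ be universally measurable. Assume that for all $(t,x)\in[0,\tau]\times B(x_0,1)$ and $\eps>0$ there is an $M$-admissible $Y$ with $Y_0=x$ and
\begin{equation}\label{eq:harm}
|E[u(t+s,Y_s)]-u(t,x)|\le\eps+Ms,\qquad0\le s\le\tau-t.
\end{equation}
Then $|u(t,x)-u(0,x_0)|\le C((t+|x-x_0|)/\tau)^\alpha$ on $[0,\tau]\times\bR^d$.
\end{proposition}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:growth}. Let $R_n:=2^{-n}c\sqrt\tau$, where $c>0$ satisfies $4\Lambda c\le1$ and $4Mc^2\le\eta/3$. Put $Q_n:=[0,4R_n^2]\times D_{R_n}(x_0)$. For a small $\nu\in(0,1]$, we construct nested closed intervals $\mathsf I_n\supset u(Q_n)$ of length $\omega_n:=2^{1-n\nu}$, starting from $\mathsf I_0=[-1,1]$.

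Let $\mathsf I_0,\dots,\mathsf I_n$ be given, with $\mathsf I_n=[l,l+\omega_n]$. One of the functions $2(u-l)/\omega_n$ and $2(l+\omega_n-u)/\omega_n$ is at least $1$ on half of $(2R_n^2,3R_n^2)\times D_{R_n}(x_0)$. Call it $w$.

Let $t\le4R_n^2$ and $y=x_0+A_{R_n}(x_0)\tilde y$, and let $k\ge0$ be minimal with $|\tilde y|<2^k$. By \eqref{eq:G1}, $u(t,y)\in\mathsf I_{(n-k)^+}$. Therefore
\[
w^-(t,y)\le2(2^{k\nu}-1)\le2\big((2+2|\tilde y|)^\nu-1\big).
\]
By \eqref{eq:mom} and Jensen's inequality, every admissible $Y$ that starts in $x_0+A_{R_n}(x_0)B_2$ satisfies $E[w^-(t+s,Y_s)]\le2(C^\nu-1)$ for $t+s\le4R_n^2$. Fix $\nu$ such that this is at most $\eta/3$ and $2^{-\nu}\ge1-\eta/2$.

We also have $8MR_n^2/\omega_n\le\eta/3$. Hence \eqref{eq:harm} with $\eps=\eta\omega_n/6$ shows that $w^+$ satisfies \eqref{eq:super} for $R=R_n$. Lemma~\ref{lem:growth} gives $\eta\le w\le2$ on $Q_{n+1}$, which yields $\mathsf I_{n+1}$. By \eqref{eq:G3}, $(t,x)\in Q_n$ whenever $t+|x-x_0|<R_n^2$. The claim follows with $\alpha=\nu/2$.
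\end{proof}

\begin{lemma}\label{lem:exist}
Suppose that for every $R$ there is a bounded Lipschitz $\chi$, vanishing on $B_R$, such that $(\sigma,\chi\Id)$ satisfies Condition~\ref{cond:ball}. Then $\cR(x)\neq\varnothing$ for all $x$ and every bounded drift uncertainty.
\end{lemma}

\begin{proof}
Fix $\tau>0$. The measures $\int_0^\tau P(Y_t\in\cdot)\,dt$, with $Y$ ranging over the $M$-admissible processes from $x$, are tight. They are also uniformly absolutely continuous. This follows from Remark~\ref{rem:loc} with large $R$ and from \eqref{eq:kry}, applied conditionally on each unit time interval.

Fix $f\in F$, let $b_n$ be mollifications of $b(f,\cdot)$, and let $Y^n$ solve \eqref{eq:ito} with $\beta=b_n(Y^n)$. The laws of $Y^n$ are tight. A limit point $P$ inherits the absolute continuity, by the portmanteau theorem for open sets. By Egorov's theorem,
\[
\sup_{n\ge k}E\int_0^\tau|b_n-b_k|(Y^n_t)\,dt+E^P\int_0^\tau|b(f,X_t)-b_k(X_t)|\,dt\longrightarrow0,\qquad k\to\infty.
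\]
As each $b_k$ is continuous, we can pass to the limit in the martingale problem. Thus $P\in\cR(x)$.
\end{proof}

\subsection{Failure of the Ball Condition}
Adding zero columns, we may assume $m\ge d$. Given points $x_n$ and radii $r_n\to0$, we use for each $n$ orthonormal coordinates of $\bR^d$ and $\bR^m$ in which $\sigma(x_n)$ is diagonal with entries $\lambda_{n,1}\ge\dots\ge\lambda_{n,d}\ge0$. In these coordinates put
\[
\mu_{n,i}:=(\lambda_{n,i}^2+r_n^2)^{1/2},\qquad A_n:=A_{r_n}(x_n)=r_n\diag(\mu_{n,i}),\qquad\sigma_n:=\sigma^{x_n,r_n}.
\]

\begin{lemma}\label{lem:blow}
If Condition~\ref{cond:ball} fails, there are $x_n$, $r_n\to0$ and $0\le k<d$ with the following properties.
\begin{enumerate}
\item[(a)] The limits $\mu_i:=\lim_n\mu_{n,i}$ exist. The ratio $r_n/\mu_{n,i}$ tends to $0$ for $i\le k$ and to a positive limit for $i>k$.
\item[(b)] Locally uniformly in $(p,z)\in\bR^k\times\bR^{d-k}$,
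\[
\sigma_n(p,z)\longrightarrow\sigma_\infty(p,z)=\begin{pmatrix}\Id_k&0\\ g(p)&g'(p)\end{pmatrix},
\]
where $g$ and $g'$ are Lipschitz and depend only on those $p_j$ with $\mu_j>0$.
\item[(c)] There are a unit vector $\zeta\in\bR^{d-k}$ and a function $\varphi$ on $\bR^k$ with $g^*\zeta=\nabla\varphi$ and $(g')^*\zeta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that some $n$ had the following property: for all $x$, $r\le1/n$ and $y\in D_r(x)$, there is $x'$ with $\dd(x,x')\le nr$ and $y\in D_{r/2}(x')$. Iterating and concatenating the curves would give $\dd(x,y)\le2nr$, and Condition~\ref{cond:ball} would follow from \eqref{eq:G3}. So for each $n$ there are $x_n$, $r_n\le1/n$ and $y_n\in D_{r_n}(x_n)$ for which no such $x'$ exists.

Pass to a subsequence along which (a) holds for some $k\le d$, the maps $\sigma_n$ converge locally uniformly, and $A_n^{-1}(y_n-x_n)\to y_\infty$. The $i$-th row of $\sigma_n$ has Lipschitz constant at most $\Lambda r_n\mu_{n,j}/\mu_{n,i}$ in the $j$-th variable. This tends to zero if $i\le k$ or $\mu_j=0$. As $\mu_j=0$ for $j>k$, we obtain (b).

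The set of points to which $0$ can be steered for $\sigma_\infty$ is not dense. Otherwise, for any $\delta\in(0,1/2)$, some control would steer $0$ into $B(y_\infty,\delta)$. For large $n$, the same control for $\sigma_n$ would produce $x_n'$ with $\dd(x_n,x_n')\le nr_n$ and $y_n-x_n'\in2\delta A_nB_1$. If $\delta$ is small in terms of $\Lambda$, then \eqref{eq:G1}--\eqref{eq:G3} give $y_n\in D_{r_n/2}(x_n')$, a contradiction.

Let $\cG$ be the set of $z$ such that $0$ can be steered to $(0,z)$ for $\sigma_\infty$. Since $\sigma_\infty$ does not depend on $z$, concatenation and reversal show that $\cG$ is a subgroup of $\bR^{d-k}$. Multiplying a control by $s\in[0,1]$ shows that $\cG$ is path connected. So its closure is a linear subspace. This subspace is proper, because the reachable set is not dense. Hence $k<d$, and some unit vector $\zeta$ is orthogonal to $\cG$.

Controls that use only the first $k$ components show that $g^*\zeta$ has zero integral along loops, so it is a gradient. Now go to $p$, use only the last $m-k$ components for a while, and return along the same path. This shows $g'(p)^*\zeta=0$.
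\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i)$\Rightarrow$(iii). Lemma~\ref{lem:exist} with $\chi=0$ shows that the sets $\cR(x)$ are nonempty. Let $|\psi|\le1$, $\tau:=t\wedge1$ and $u(s,x):=T_{t-s}(\psi)(x)$ for $s\le\tau$. By Proposition~\ref{prop:dpp}, any $P\in\cR(x)$ that is $\eps$-optimal for $T_{t-s}(\psi)(x)$ provides the process required in \eqref{eq:harm}. Proposition~\ref{prop:holder} gives \eqref{eq:main}.

(iii)$\Rightarrow$(ii). Take $b=0$. Then $T_t(\psi)(x)=\int\psi\,d\Pi_t(x,\cdot)$, and (ii) follows from \eqref{eq:main}.

(ii)$\Rightarrow$(i). Suppose that (ii) holds and (i) fails, and apply Lemma~\ref{lem:blow}. By part (a), $|A_n(0,\zeta)|\le C_0r_n^2$ for some $C_0$. Put $c':=c/C_0$. Fix $p_0\in\bR^k$ and $t>0$, and consider the driftless diffusions for $\sigma_n$ started at $(p_0,0)$ and at $(p_0,c't\zeta)$. By (ii) at time $r_n^2t$, their laws at time $t$ have total variation distance at most $1-c$ for large $n$. These diffusions converge in law to those for $\sigma_\infty$. By lower semicontinuity, the bound $1-c$ holds for $\sigma_\infty$, for all $p_0$ and $t$.

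By Rademacher's theorem, we can choose $p_0$ where $\nabla\varphi$ has a symmetric derivative $S$. The limiting diffusion $(p_t,z_t)$ satisfies $p_t=p_0+W_t$ with a $k$-dimensional Brownian motion $W$. By part (c) and It\^o's isometry, as $t\to0$,
\[
\la\zeta,z_t-z_0\ra=\int_0^t\la\nabla\varphi(p_s),dW_s\ra=\la\nabla\varphi(p_0),W_t\ra+\tfrac12\la W_t,SW_t\ra-\tfrac t2\tr S+o(t)
\]
in $L^2$. Hence $\la\zeta,z_0\ra$ equals, up to $o(t)$, a function of $(t,p_t,z_t)$ that does not depend on $z_0$. The two initial values of $\la\zeta,z_0\ra$ differ by $c't$. So the total variation distance tends to $1$ as $t\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pde}]
Assume $|u|\le1$. Put $e:=\partial_tu-\frac12\tr[a\nabla^2u]$ and $b_\eps:=e\,\nabla u/(|\nabla u|^2+\eps^2)$. Then $b_\eps$ is continuous, $|b_\eps|\le M$ and $|e-\la b_\eps,\nabla u\ra|\le M\eps$. By Skorokhod's theorem, the equation with volatility $\sigma$ and drift $b_\eps(t-s,\cdot)$ at time $s\le(t\wedge1)/2$ has a weak solution from every initial time and point. By It\^o's formula, Proposition~\ref{prop:holder} applies to $(s,x)\mapsto u(t-s,x)$ with $\tau=(t\wedge1)/2$.
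\end{proof}

\section{Proof of Theorem \ref{thm:dich}}

We first interpret $\kappa$. It vanishes exactly when some quadratic coordinate receives too little noise.

\begin{lemma}\label{lem:kappa}
Let $a(x_0)\xi=0$. Then $\kappa(x_0,\xi)\ge0$. Equality holds if and only if there is a polynomial $h$ of degree at most two with $\nabla h(x_0)=\xi$ such that $q:=\la a\nabla h,\nabla h\ra$ satisfies $\tr[a\nabla^2q](x_0)=0$.
\end{lemma}

\begin{proof}
The statement is invariant under affine changes of coordinates. So let $x_0=0$ and $a(0)=\diag(\Id_l,0)$. For $\eta\in\ker a(0)$, the function $\la a\eta,\eta\ra$ is minimal at $0$. By polarization, the matrix $G_{ij}:=\partial_j(a\xi)_i(0)$ therefore vanishes for $i>l$. Let a subscript $0$ denote the upper left $l\times l$ block, and put $\vartheta:=\frac12\tr[a\nabla^2\la a\xi,\xi\ra](0)-|G_0|^2$.

For an arbitrary matrix $S$, the function $q_S(y):=\la a(y)(\xi+Sy),\xi+Sy\ra$ is nonnegative and vanishes at $0$. Taylor expansion gives
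\[
0\le\tfrac12\tr[a\nabla^2q_S](0)=\vartheta+|S_0+G_0|^2.
\]
Taking $S_0=-G_0$ shows $\vartheta\ge0$. Let $G_0^-$ be the antisymmetric part of $G_0$. The minimum of the right side over symmetric $S$ is $\vartheta+|G_0^-|^2$. On the other hand,
$\kappa(0,\xi)=\vartheta+|G_0|^2-\tr[G_0^2]=\vartheta+2|G_0^-|^2$.
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
Let $\sigma=a^{1/2}$. The implication (ii)$\Rightarrow$(iii) is clear.

(i)$\Rightarrow$(ii). Fix $R>2$ and a smooth $\chi\colon\bR^d\to[0,1]$ with $\chi=0$ on $B_R$ and $\chi=1$ off $B_{R+1}$. Put $\hat\sigma:=(\sigma,\chi\Id)$ and $\hat a:=a+\chi^2\Id$. At a zero of $\chi$, the first two derivatives of $\chi^2$ vanish. Hence $\hat a$ also satisfies (i).

We claim that $\hat\sigma$ satisfies Condition~\ref{cond:ball}. If not, apply Lemma~\ref{lem:blow} to $\hat\sigma$. As $\lambda_{n,d}\to0$, the points $x_n$ are bounded. We may assume that $x_n\to x_0$ and that the coordinate frames converge. Then $\hat a(x_0)=\diag(\mu_i^2)$.

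For $i\le k<j$, the $(j,i)$ entry of $\sigma_n\sigma_n^*(y)$ is $\hat a_{ji}(x_n+A_ny)/(\mu_{n,i}\mu_{n,j})$. Its second derivatives are $O(r_n/\mu_{n,i})$ and thus tend to zero. So $g$ is affine and $\varphi$ is quadratic. By part (b) of the lemma and symmetry, the Hessian of $\varphi$ involves only indices with $\mu_i>0$. Define
\[
\Psi(p,z):=\la\zeta,z\ra-\varphi(p),\qquad h_n(y):=r_n^2\Psi(A_n^{-1}y).
\]
By part (a), the polynomials $h_n$ converge to a polynomial $h$, and $\xi:=\nabla h(0)$ is a nonzero vector supported on the indices $j>k$. Thus $\hat a(x_0)\xi=0$.

The functions $q_n:=\la\hat a(x_n+\cdot)\nabla h_n,\nabla h_n\ra$ converge in $C^2_{\rm loc}$ to $q:=\la\hat a(x_0+\cdot)\nabla h,\nabla h\ra$. By part (c), $\sigma_\infty^*\nabla\Psi=0$, so
\[
q_n(A_ny)=r_n^2|\sigma_n(y)^*\nabla\Psi(y)|^2=o(r_n^2)
\]
for every $y$. Second differences in the $i$-th coordinate give $\mu_i^2\partial_{ii}q(0)=0$ for all $i$. By Lemma~\ref{lem:kappa}, this contradicts (i). The claim is proved.

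Lemma~\ref{lem:exist} now shows that the sets $\cR(x)$ are nonempty. Let $|\psi|\le1$ and $u(s,x):=T_{t-s}(\psi)(x)$. An $M$-admissible process that starts in $B_{R-1}$ leaves $B_R$ before time $s\le1$ with probability at most $Cs$. By Proposition~\ref{prop:dpp} and Remark~\ref{rem:loc}, $u$ satisfies \eqref{eq:harm} for the volatility $\hat\sigma$ and every centre in $B_{R-2}$, with $M$ replaced by $\max(M,2C)$. Proposition~\ref{prop:holder} gives (ii).

(iii)$\Rightarrow$(i). Suppose that $\kappa(0,\xi)=0$ for a unit vector $\xi\in\ker a(0)$. Take $h$ and $q$ from Lemma~\ref{lem:kappa}, with $h(0)=0$. Let $\pi$ be the orthogonal projection onto $\ker a(0)$. The function $q\in C^3$ is nonnegative and vanishes at $0$. Its Hessian at $0$ is positive semidefinite and vanishes on the range of $a(0)$. Hence, on a small ball $B_{2\varrho}$,
\[
q(y)\le C(|\pi y|^2+|y|^3),\qquad|\nabla h(y)|\ge1/2.
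\]
Choose a bounded H\"older continuous drift such that, on $B_\varrho$,
\[
b=\Big(|h|^{1/9}\operatorname{sgn}h-\tfrac12\tr[a\nabla^2h]\Big)\frac{\nabla h}{|\nabla h|^2}.
\]
The sets $\cR(x)$ are nonempty by Skorokhod's theorem. Let $\eps>0$ be small, $P\in\cR(\pm\eps\xi)$, and let $\tau$ be the exit time from $B_\varrho$. By It\^o's formula,
\begin{equation}\label{eq:peano}
h(X_{t\wedge\tau})=h(X_0)+\int_0^{t\wedge\tau}|h(X_s)|^{1/9}\operatorname{sgn}h(X_s)\,ds+N_t,
\end{equation}
where $N$ is a martingale with quadratic variation $\int_0^{t\wedge\tau}q(X_s)\,ds$.

Since $\pi\sigma(0)=0$, we have $|\pi\sigma(y)|\le\Lambda|y|$. For $t\le1$ this gives $E^P|\pi X_t|^2\le C(\eps^2+t^2)$. Also $E^P|X_t|^3\le C(\eps^3+t^{3/2})$. Therefore $E^P[N_t^2]\le C(\eps^2t+t^{5/2})$. Consider the event
\[
G:=\big\{\tau>t_0\text{ and }|N_t|\le(\eps+t^{9/8})/4\text{ for all }t\le t_0\big\}.
\]
Doob's inequality at the times $t_j=2^{-j}t_0$ yields
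\[
P(G^c)\le Ct_0+C\sum_{j\ge0}\frac{\eps^2t_j+t_j^{5/2}}{\eps^2+t_j^{9/4}}\le Ct_0^{1/4}.
\]
Fix $t_0\le1$, independently of $\eps$ and $P$, so that this is at most $1/4$.

Let $X_0=\eps\xi$, so that $h(X_0)\ge\eps/2$. On $G$ we have $h(X_t)>t^{9/8}/4$ for all $t\le t_0$. Indeed, at a first time $t$ of equality, \eqref{eq:peano} would give
\[
\tfrac14t^{9/8}\ge\tfrac\eps2+\tfrac89\,4^{-1/9}\,t^{9/8}-\tfrac14(\eps+t^{9/8})>\tfrac14t^{9/8}.
\]
In the same way, $h(X_{t_0})<0$ on $G$ if $X_0=-\eps\xi$. For the bounded continuous function $\psi:=1\wedge(4t_0^{-9/8}h^+)$ and all small $\eps$, we conclude that
\[
T_{t_0}(\psi)(\eps\xi)\ge\tfrac34,\qquad T_{t_0}(\psi)(-\eps\xi)\le\tfrac14.
\]
So $T_{t_0}(\psi)$ is discontinuous at $0$, and (iii) fails.
\end{proof}

\end{document}
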